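\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Error estimates for the sample average approximation with an arbitrary
second stage: $\sqrt n$-rates for almost every right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known $\sqrt n$-estimates for the optimal value of the Sample Average
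Approximation of two stage mixed-integer programs grow with the number of pieces
of the recourse function. We show that this number can be replaced by a
deterministic sensitivity: the drop of the optimal value when the decision may be
corrected slightly after the scenario has been observed. This gives an explicit
nonasymptotic error bound and a central limit theorem, both valid in situations
where the uniform law of large numbers fails. No estimator improves on the
dependence on this sensitivity by more than a universal factor. As a consequence,
a two stage program with slightly more than two moments, whose data are H\"older
continuous in the first stage variable, is approximated at the rate $n^{-1/2}$ for
all shifts of the right-hand side outside a set of Hausdorff dimension zero. The
second stage is otherwise arbitrary. For bounded costs the constants do not depend
on its size, and we determine how large the exceptional set can be on the
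logarithmic Hausdorff scale. The upper estimates are extended to bounded programs
under mean upper semideviations and divergence risk measures.
\end{abstract}

\textbf{keywords:} Sample Average Approximation, two stage mixed-integer program,
value of perfect information, one-sided chaining, Hausdorff dimension, mean upper
semideviations, divergence risk measures.

\section{Introduction}

Let $\Theta\subseteq\R^m$ be nonvoid and compact, and let $Z$ be a random vector in
$\R^d$. The risk neutral stochastic program with goal function $G$ has the optimal
value
\begin{equation}\label{program}
v:=\inf_{\theta\in\Theta}\E[G(\theta,Z)].
\end{equation}
Given independent copies $Z_1,Z_2,\dots$ of $Z$ on a complete probability space
$(\Omega,\mathcal F,\PP)$, the \emph{Sample Average Approximation} (SAA) estimates
$v$ by
\begin{equation}\label{saa}
\hat v_n:=\inf_{\theta\in\Theta}\frac1n\sum_{j=1}^nG(\theta,Z_j).
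\end{equation}
In a risk averse program the expectation gives way to a distribution-invariant risk
measure $\rho$. We then write $v^\rho:=\inf_\theta\rho(G(\theta,Z))$, and
$\hat v_n^\rho$ for the same quantity computed under the empirical distribution of
$Z_1,\dots,Z_n$.

For goal functions which are Lipschitz continuous in $\theta$, the error
$\hat v_n-v$ is of order $n^{-1/2}$ and has a limit law \cite{SDR}; sample sizes for
such functions with integer decisions are studied in \cite{CZMB}. Integer variables
in a \emph{second} stage destroy continuity. Eichhorn and R\"omisch \cite{ER} obtained
limit laws for two stage mixed-integer linear programs with compactly supported
data, using that $G$ then consists of finitely many Lipschitz pieces. Kr\"atschmer
\cite{K1} proved explicit estimates for the deviation probabilities whenever the class
$\{G(\theta,\cdot)\mid\theta\in\Theta\}$ has a finite uniform entropy integral. He
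treated the risk neutral case, mean upper semideviations and divergence risk
measures, and added limit laws in \cite{K2}. Recently Nguyen, Westerhout and Guo
\cite{NWG} covered goal functions definable in o-minimal structures.

These results on discontinuous goal functions all pass through the uniform distance
between the objectives in \eqref{program} and \eqref{saa}. They therefore pay for the
combinatorial complexity of the second stage. The bound of
\cite[Proposition 2.8]{K1} grows at least like the square root of the total number of
facets of all pieces, which can be exponential in the size of the recourse problem.
For convex programs it is known that the optimal value behaves much better than the
uniform distance (see \cite{GJN} and \cite[Remark 2.4]{K1}). This suggests the
question studied here. \emph{Does the error of the optimal value depend on the pieces
at all?}

Our answer is that it does so only for exceptional right-hand sides. Consider
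\[
G_s(\theta,z)=\inf\{f(\theta,y,z)\mid y\in Y,\ \psi(\theta,y,z)\le s\}\qquad(s\ge0),
\]
where $f$ and $\psi$ are H\"older continuous in $\theta$, and only measurability is
assumed in $y$ and $z$. Under a moment condition slightly stronger than square
integrability, the SAA is $\sqrt n$-consistent for all $s$ outside a set of Hausdorff
dimension zero. For such $s$ it has the classical limit law if $G_s$ is lower
semicontinuous in $\theta$. If the costs, the Lipschitz constants and the diameter of
$\Theta$ are at most one, then with a universal constant $C$
\[
\E\big[|\hat v_n(s)-v(s)|\big]\le C\sqrt{\frac{m\ln(2/\eta)}{n}}
\qquad\text{for all }n\in\N
\]
and all $s$ outside a set of Lebesgue measure at most $\eta\in\,]0,1]$
(Theorem \ref{generic}). The numbers of second stage variables, constraints and
pieces do not appear. The exceptional set cannot be removed, and for bounded costs
its possible size is determined up to the critical exponent of the logarithmic
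Hausdorff scale (Theorems \ref{generic} and \ref{exceptional}). Uniform convergence of
the objectives cannot explain the result, because it may fail for every $s$ in an
interval (Example \ref{noULLN}).

Section \ref{neutral} contains the general error estimate, the limit law, a matching
minimax lower bound and the application to two stage programs. Sections \ref{semi} and
\ref{divergence} deal with the two families of risk measures considered in \cite{K1}.
The longer proofs are collected in Section \ref{proofs}.

The idea behind all the upper estimates is that optimality can take the place of an
upper bracket. Let $g_A:=\inf_{\theta\in A}G(\theta,\cdot)$ for a small set
$A\subseteq\Theta$. Then $g_A\le G(\theta,\cdot)$ for $\theta\in A$, so the
$L^1$-distance between these functions is the difference of their means. If $\theta$
is nearly optimal and the mean of $g_A$ is not much below $v$, this distance is
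small, however irregular $G$ is on $A$. Decisions far from optimal need not be
approximated well, since their excess cost absorbs their fluctuations.

Several ingredients are classical. The lower envelopes $g_A$ come from Wald's
consistency proof \cite{Wald}. Chaining with brackets is the method of Ossiander
\cite{Oss}; one-sided inequalities of this type for likelihood ratios are in
\cite{WS}. Luedtke and Ahmed \cite{LA} combine a feasibility tolerance with a single
grid to treat chance constraints. In our setting a single grid gives the rate
$\sqrt{m\ln(n)/n}$, and hence neither tightness nor a limit law. That value functions
are calm for almost all right-hand sides goes back to Clarke \cite{Clarke}. Random
perturbations are also used for piecewise Lipschitz functions in \cite{BDV}, where
the discontinuities are still counted.

\section{Error estimates in the risk neutral case}\label{neutral}

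Let $P$ be the distribution of $Z$ and $P_n$ the empirical distribution of the
sample. We write $Ph=\int h\,dP$, and $\|h\|_p$ for the norm in $L^p(P)$. Fix any norm
$\|\cdot\|$ on $\R^m$ and an upper bound $\Delta>0$ for the diameter of $\Theta$. Our
standing assumptions are the following.
\begin{itemize}
\item[(A 1)] $G:\Theta\times\R^d\to\R$ is lower semianalytic, i.e.\ the sets $\{G<c\}$
are analytic.
\item[(A 2)] $0\le G(\theta,z)\le\xi(z)$ for all $\theta,z$, where $\xi$ is Borel
measurable and $0<\|\xi\|_2<\infty$.
\end{itemize}
Borel functions satisfy (A 1). Lower semianalytic functions are universally
measurable, and the property is preserved by partial infima over Borel sets
\cite[Proposition 7.47]{BS}. It is also preserved by applying a continuous,
coordinatewise nondecreasing function to finitely many such functions, because the
strict sublevel sets are then countable unions of finite intersections of analytic
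sets. This settles all questions of measurability below.

Suppose that the decision may be moved by a distance $\delta$ after $z$ has been
observed. This leads to
\begin{equation}\label{modulus}
G^\delta(\theta,z):=\inf_{\vartheta\in\Theta,\ \|\vartheta-\theta\|\le\delta}
G(\vartheta,z),\qquad
w(\delta):=v-\inf_{\theta\in\Theta}PG^\delta(\theta,\cdot).
\end{equation}
The function $w$ is nonnegative and nondecreasing, and $w(\Delta)$ is the usual
expected value of perfect information. We call $w$ the \emph{local value of perfect
information}. The envelope enters through
\[
\kappa(x):=\sup\big\{\sqrt{P(\xi h)}\;\big|\;0\le h\le\xi,\ Ph\le x\big\}\qquad(x\ge0).
\]
This function is nondecreasing, and positive on $]0,\infty[$. Its square is the value
of a linear maximization problem with right-hand side $x$, so $\kappa^2$ and $\kappa$
are concave. Conditioning on $\xi$ shows that $\kappa$ depends only on the
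distribution of $\xi$. We have
\begin{equation}\label{kappa}
\|h\|_2\le\kappa(Ph)\quad\text{if }0\le h\le\xi,\qquad
\kappa(x)^2\le cx+P(\xi^2\one_{\{\xi>c\}})\quad\text{for }c>0,
\end{equation}
and $\kappa(x)=\sqrt{B(x\wedge B)}$ if $\xi\equiv B$. The role of the entropy integral
is played by
\begin{equation}\label{Gamma}
\Gamma:=\sum_{k=0}^\infty2^{k/2}\,\kappa\big(w(\delta_k)\big),\qquad
\delta_k:=10^{\,1-2^k}\Delta .
\end{equation}

\begin{theorem}\label{main}
Let (A 1), (A 2) hold, and let $\Gamma<\infty$. Then for all $n\in\N$ and $t>0$
\[
\PP\Big(\hat v_n<v-\frac{\|\xi\|_2\sqrt{2t}+10\,\Gamma\sqrt{8m+t}}{\sqrt n}\Big)
\le2e^{-t},
\]
and
\[
\E\big[|\hat v_n-v|\big]\le\frac{\|\xi\|_2+60\sqrt m\;\Gamma}{\sqrt n}.
\]
In particular, the sequence $\big(\sqrt n(\hat v_n-v)\big)_{n\in\N}$ is uniformly tight.
\end{theorem}

The proof is given in Subsection \ref{proofmain}.

\begin{remark}
1) Upward deviations are controlled by a single nearly optimal $\theta$. Thus
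$\PP(\hat v_n>v+\varepsilon)$ is at most $\|\xi\|_2^2/(n\varepsilon^2)$, and at most
$\exp(-2n\varepsilon^2/B^2)$ if $\xi\equiv B$.

2) If only $|G|\le\xi$ is known, the theorem applies to $G+\xi$ with envelope $2\xi$.
This leaves $w$ unchanged and adds $(P_n-P)\xi$ to the error.
\end{remark}

The same condition yields the classical limit law. Let $\GG$ be a centered Gaussian
process indexed by $L^2(P)$ with covariances $P(hh')-Ph\,Ph'$, and let $S$ be the set
of minimizers of \eqref{program}. An infimum of $\GG\,G(\theta,\cdot)$ over $S$ is
understood to be taken over a countable subset of $S$ which is dense for the
semimetric $\|G(\theta,\cdot)-G(\vartheta,\cdot)\|_2$. Up to null sets it does not
depend on this subset.

\begin{theorem}\label{clt}
In addition to the assumptions of Theorem \ref{main}, let $G(\cdot,z)$ be lower
semicontinuous for every $z$. Then $S$ is nonvoid, and $\sqrt n(\hat v_n-v)$ converges
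in distribution to the almost surely finite random variable
$\inf_{\theta\in S}\GG\,G(\theta,\cdot)$. If $S=\{\theta^*\}$, the limit is centered
normal with the variance of $G(\theta^*,Z)$.
\end{theorem}

For the proof see Subsection \ref{proofclt}. The series \eqref{Gamma} is the correct
quantity for every dimension, every distribution of the envelope and every decay of
$w$. This is so even if the SAA may be replaced by any other estimator.

\begin{theorem}\label{lower}
Fix a norm on $\R^m$, a number $\Delta>0$, a distribution $\nu$ on $[0,\infty[$ with
finite nonzero second moment, and a nonincreasing null sequence $(w_k)_{k\ge0}$ of
positive numbers. Let $\kappa$ be associated with $\nu$, and put
$\Gamma^*:=\sum_k2^{k/2}\kappa(w_k)\in\,]0,\infty]$. There are a compact set
$\Theta\subseteq\R^m$ of diameter at most $\Delta$, Borel functions $0\le G\le\xi$ with
$G$ continuous in $\theta$, and a set $\mathcal P$ of distributions on $\R^2$, such
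that the following statements hold.
\begin{itemize}
\item[1)] Under every $P\in\mathcal P$ the distribution of $\xi$ is $\nu$, and
$w(\delta_k)\le w_k$ for all $k$.
\item[2)] Any estimators $T_n=T_n(Z_1,\dots,Z_n)$ of the optimal value $v(P)$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\sqrt n\;\E_P\big[|T_n-v(P)|\big]
\ge\frac{\sqrt m\;\Gamma^*}{150}.
\]
\item[3)] If $\Gamma^*=\infty$, then $\sqrt n(v-\hat v_n)\to\infty$ in probability under
some $P_0\in\mathcal P$.
\end{itemize}
\end{theorem}

The construction is carried out in Subsection \ref{prooflower}. Next we estimate
$\Gamma$ when $w$ decays like a power. For $D\ge0$ and $\beta\in\,]0,1]$ let
\[
\Psi(D,\beta):=\sqrt{1+\beta^{-1}\log_{10}(10+D)}.
\]

\begin{proposition}\label{estimates}
Let (A 1) and (A 2) hold.
\begin{itemize}
\item[1)] If $w(\delta)=O(\delta^\gamma)$ for some $\gamma>0$, and
$P\big(\xi^2\ln^r(2+\xi)\big)<\infty$ for some $r>1$, then $\Gamma<\infty$.
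\item[2)] If $\xi\equiv B$ and $w(\delta)\le BD(\delta/\Delta)^\beta$ for
$\delta\le\Delta$, then $\Gamma\le5B\,\Psi(D,\beta)$.
\end{itemize}
\end{proposition}

\begin{proof}
The choice $c=x^{-1/2}$ in \eqref{kappa} gives $\kappa(x)=O(\ln(1/x)^{-r/2})$ for
$x\to0$. Hence $\kappa(w(\delta_k))=O(2^{-kr/2})$, which proves 1).

For 2) write $\Psi=\Psi(D,\beta)$ and $x_k:=2^k/\Psi^2$. Since $\kappa\le B$, the terms
with $x_k\le1$ add up to at most $B\Psi/(1-2^{-1/2})\le3.42\,B\Psi$. We have
$10^\beta D\le10^{\beta\Psi^2}$ and $\beta\Psi^2\ge1$. So a term with $x_k>1$ is at most
$B\Psi(x_k10^{1-x_k})^{1/2}$. The function $x10^{1-x}$ decreases on $[1,\infty[$, and
$\sum_{j\ge0}(2^j10^{1-2^j})^{1/2}\le1.52$.
\end{proof}

\begin{remark}
Statement 1) fails for $r=1$, and so does $\sqrt n$-consistency. In Theorem
\ref{lower} take $\Delta=1$ and $w_k=\delta_k$. Let $\xi$ equal $1/\delta_k$ with
probability $\delta_k^22^{-k}k^{-2}$ for $k\ge1$, and zero otherwise. Then
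$P(\xi^2\ln(2+\xi))<\infty$, and $w(\delta)\le\sqrt{10\delta}$ because
$\delta_k^2=10\delta_{k+1}$. However, $\kappa(w_k)\ge2^{-k/2}/k$, so $\Gamma^*=\infty$.
Under a finite entropy integral two moments suffice \cite[Theorem 2.5]{K1}. Thus
Theorem \ref{main} complements that result and does not contain it.
\end{remark}

\begin{example}[Monotone recourse]
Let $\Theta$ be closed under coordinatewise maxima, as is a box with some integer
coordinates. Let $G(\theta,z)=\langle c,\theta\rangle+Q(\theta,z)$ satisfy (A 1) and
(A 2), with $Q(\cdot,z)$ nonincreasing. This describes capacities bought before an
arbitrary second stage is solved. Use the maximum norm. The $\delta$-ball around
$\theta$ in $\Theta$ has a largest element $\theta^+$, and
$G^\delta(\theta,\cdot)\ge G(\theta^+,\cdot)-2\delta\sum_i|c_i|$. Hence
$w(\delta)\le2\delta\sum_i|c_i|$. If for instance $\Theta=[0,1]^m$, $c\ge0$, $Q\ge0$ and
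$G\le B$, we may take $D=2$ and $\beta=1$, and obtain
$\E[|\hat v_n-v|]\le434\,B\sqrt{m/n}$.
\end{example}

We turn to general two stage programs with a shift $s\ge0$ of the right-hand side.
\begin{itemize}
\item[(TS)] $G_s(\theta,z)=\inf\{f(\theta,y,z)\mid y\in Y,\ \psi(\theta,y,z)\le s\}$,
where
\begin{itemize}
\item $Y$ is a Borel subset of a Polish space;
\item $f\ge0$ and $\psi$ are real Borel functions on $\Theta\times Y\times\R^d$;
\item for some $L>0$ and $\beta\in\,]0,1]$, both $f(\cdot,y,z)$ and $\psi(\cdot,y,z)$ are
$\beta$-H\"older continuous with constant $L$ for all $y,z$;
\item $G_0\le\xi$ for a function $\xi$ as in (A 2).
\end{itemize}
\end{itemize}
Every $G_s$ then satisfies (A 1) and (A 2). We denote the associated objects by
$v(s)$, $\hat v_n(s)$, $w_s$ and $\Gamma(s)$. Mixed-integer linear recourse
corresponds to $Y\subseteq\mathbb Z^k\times\R^l$ and
\[
f=\langle c,\theta\rangle+\langle q(z),y\rangle,\qquad
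\psi=\max_i\big(T(z)\theta+W(z)y-b(z)\big)_i .
\]
Here the H\"older condition only asks for a bounded matrix $T$, and Remark
\ref{extensions} relaxes this. The recourse matrix $W$ may be random and irrational,
and $Z$ need not have compact support.

Let $\varphi$ be positive and nondecreasing on a right neighbourhood of zero. A set
$E\subseteq\R$ is \emph{$\varphi$-null} if for every small $\varepsilon>0$ it can be
covered by countably many intervals with lengths $h_i\in\,]0,\varepsilon]$ and
$\sum_i\varphi(h_i)\le\varepsilon$. It has Hausdorff dimension zero if it is
$h^\gamma$-null for all $\gamma>0$. The functions $\varphi_r(h):=\ln(1/h)^{-r}$ provide a
finer scale among the sets of dimension zero. We need the following standard fact.

\begin{lemma}\label{covering}
Let $u:[0,\infty[\,\to[0,B]$ be nonincreasing.
\begin{itemize}
\item[1)] For all $s$ outside a $\varphi$-null set, $u(s)-u(s+h)=O(\varphi(h))$ as
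$h\downarrow0$.
\item[2)] Let $\eta>0$. For all $s$ outside a set of Lebesgue measure at most $\eta$, we
have $u(s)-u(s+h)\le5Bh/\eta$ for every $h>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the intervals $[s,s+h]$ with $0<h\le h_0$ and $u(s)-u(s+h)>c\,\varphi(h)$. By
the covering theorem \cite[Theorem 2.1]{Mattila} there is a countable disjoint
subfamily, with lengths $h_i$, whose fivefold enlargements cover all of them.
Disjointness gives $\sum_i\varphi(h_i)\le B/c$. Cut each enlargement into five
intervals of length $h_i$. This yields a cover whose $\varphi$-sum is at most $5B/c$.
For 1) let $c\to\infty$ and $h_0\to0$. For 2) take $\varphi(h)=h$, $h_0=\eta$ and
$c=5B/\eta$; the inequality is trivial for $h>\eta$.
\end{proof}

\begin{theorem}\label{generic}
Let (TS) hold, and put $E:=\{s\ge0\mid\Gamma(s)=\infty\}$. For $s\notin E$ we have
$\sup_n\sqrt n\,\E[|\hat v_n(s)-v(s)|]<\infty$, and the limit law of Theorem \ref{clt}
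holds if $G_s$ is lower semicontinuous in $\theta$. The set $E$ is small in the
following sense.
\begin{itemize}
\item[1)] Let $P(\xi^2\ln^r(2+\xi))<\infty$ for some $r>1$. Then $E$ has Hausdorff
dimension zero. It contains no point at which $v(\cdot)$ is H\"older continuous from
the right.
\item[2)] If $\xi\equiv B$, then $E$ is $\varphi_r$-null for every $r>1$.
\item[3)] Let $\xi\equiv B$, $\eta>0$ and $D:=L\Delta^\beta(1/B+5/\eta)$. For all $s\ge0$
outside a set of Lebesgue measure at most $\eta$, we have
$\Gamma(s)\le5B\,\Psi(D,\beta)$ and
\[
\E\big[|\hat v_n(s)-v(s)|\big]\le301\,B\,\Psi(D,\beta)\sqrt{m/n}
\qquad\text{for all }n\in\N.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion repeats Theorems \ref{main} and \ref{clt}. Let
$\|\vartheta-\theta\|\le\delta$ and $h:=L\delta^\beta$. Any $y$ which is feasible for
$(\vartheta,s)$ is feasible for $(\theta,s+h)$, and its cost changes by at most $h$.
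Therefore
\begin{equation}\label{shift}
G_s^\delta\ge G_{s+h}-h,\qquad\text{and so}\qquad w_s(\delta)\le v(s)-v(s+h)+h .
\end{equation}
The function $v(\cdot)$ is nonincreasing with values in $[0,P\xi]$. If
$v(s)-v(s+h)=O(h^\gamma)$, then $s\notin E$ by \eqref{shift} and Proposition
\ref{estimates}, 1). By Lemma \ref{covering} the set $E$ is thus $h^\gamma$-null for
every $\gamma>0$, which is 1). If $v(s)-v(s+h)=O(\varphi_r(h))$, then
$w_s(\delta_k)=O(2^{-kr})$. Together with $\kappa(x)\le\sqrt{Bx}$ and Lemma
\ref{covering} this gives 2). Finally, Lemma \ref{covering}, 2) and \eqref{shift} yield
$w_s(\delta)\le BD(\delta/\Delta)^\beta$ outside a set of measure at most $\eta$. Now 3)
follows from Proposition \ref{estimates}, 2) and Theorem \ref{main}.
\end{proof}

The theorem does not say that a prescribed shift, such as $s=0$, is a good one. No
such statement is possible, and the exponent $1$ in statement 2) is the exact
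threshold.

\begin{theorem}\label{exceptional}
Let $E_0\subseteq[0,\infty[$ be any $\varphi_1$-null set. There is a program (TS) with
$m=1$, $Y=\{0,1\}$, $\xi\equiv1$ and $L=\beta=1$ such that
$\sqrt n\,(v(s)-\hat v_n(s))\to\infty$ in probability for every $s\in E_0$.
\end{theorem}

The proof may be found in Subsection \ref{prooflower}.

\begin{remark}\label{extensions}
1) Statement 1) of Theorem \ref{generic} remains true if $L$ is replaced by a
$P$-integrable function $L(z)$. Indeed, with $h:=\delta^{\beta/2}$ we have
$G_s^\delta\ge G_{s+h}-h-\xi\one_{\{L>1/h\}}$, and the last term has mean at most
$\|\xi\|_2\sqrt{h\,PL}$.

2) Let finitely many constraints $\psi_i\le a_i$ have their own shifts $a_i\ge0$. The
optimal value $v(a)$ is coordinatewise monotone, hence Lebesgue measurable. The
measurable set on which $\sup_j2^j[v(a)-v(a+2^{-j}(1,\dots,1))]$ is infinite meets every
line of direction $(1,\dots,1)$ in a null set, by Lemma \ref{covering}. Fubini's theorem
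and Theorem \ref{generic}, 1) then give $\sqrt n$-consistency for almost every vector
$a$.
\end{remark}

\begin{example}\label{noULLN}
Let $\Theta=[0,1]^2$, and let $Z$ be uniform on $[0,1]$ with binary digits $b_k(Z)$. Put
$Y=\{0\}\cup\N$ and $f=\one_{\{y=0\}}$, and define
\[
\psi(\theta,0,z)=0,\qquad \psi(\theta,k,z)=\theta_1+|\theta_2-1/k|+b_k(z)\quad(k\in\N).
\]
Then (TS) holds with $\xi\equiv1$, and $G_s((s,1/k),z)=b_k(z)$ for $s\in[0,1]$. Almost
surely some digit vanishes on the whole sample. Hence
$\sup_\theta|(P_n-P)G_s(\theta,\cdot)|\ge1/2$ for all $n$ and all $s\in[0,1]$, and the
hypotheses of \cite{ER,K1,K2,NWG} fail for each of these shifts. This persists if any
nonnegative Lipschitz first stage cost is added to $f$.
\end{example}

\section{Error estimates under mean upper semideviations}\label{semi}

In this section and the next we restrict ourselves to bounded goal functions. For a
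risk measure $\rho$ the local value of perfect information is
\[
w^\rho(\delta):=v^\rho-\inf_{\theta\in\Theta}\rho\big(G^\delta(\theta,Z)\big).
\]
Here we fix $p\in[1,\infty[$ and $a\in\,]0,1]$, and consider
\[
\rho(X):=\E[X]+a\,\|(X-\E[X])^+\|_p .
\]
After a translation and a change of scale we may assume $0\le G\le1$. In the risk
neutral case we used that two ordered functions with close means are close in $L^1$.
The next lemma is the substitute for this fact.

\begin{lemma}\label{monotone}
If $0\le X\le X'\le1$, then
\[
\rho(X')-\rho(X)\ge(1-a)\,\E[X'-X]+\frac a{2p}\,\E[X'-X]^2 .
\]
In particular $\E[X'-X]\le\chi\big(\rho(X')-\rho(X)\big)$, where
$\chi(x):=\min\{x/(1-a),\sqrt{2px}\}$ and the first entry is omitted for $a=1$.
\end{lemma}

Put $\alpha:=1/p-1/2$ if $p<2$, and $\alpha:=1/2$ if $p\ge2$. Define
\[
\Gamma_{p,a}:=\sum_{k=0}^\infty2^{k/2}\,
\chi\big(w^\rho(\delta_k)+\delta_k/\Delta\big)^\alpha .
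\]

\begin{theorem}\label{semithm}
Let (A 1) hold with $0\le G\le1$, and let $\Gamma_{p,a}<\infty$.
\begin{itemize}
\item[1)] If $p<2$, then for all $n\in\N$ and $t>0$
\[
\PP\Big(|\hat v_n^\rho-v^\rho|>81\,\Gamma_{p,a}\sqrt{\frac{8(m+1)+t}n}\Big)\le4e^{-t}.
\]
\item[2)] Let $p\ge2$. Suppose that $G$ is lower semicontinuous in $\theta$, and that no
$\theta\in\Theta$ satisfies $G(\theta,Z)=v^\rho$ almost surely. Then the same inequality
holds with $81$ replaced by a constant which depends on the program, but not on $n$
or $t$.
\end{itemize}
\end{theorem}

The lemma and the theorem are proved in Subsection \ref{proofsemi}.

\begin{corollary}
Under (TS) with $\xi\equiv1$, the series $\Gamma_{p,a}$ associated with $G_s$ is finite
for all $s$ outside a set of Hausdorff dimension zero.
\end{corollary}

\begin{proof}
Since $\rho$ is monotone and $\rho(X-h)=\rho(X)-h$, the second inequality in
\eqref{shift} holds for $w_s^\rho$ and $v^\rho(\cdot)$ too. Fix $\gamma>0$. By Lemma
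\ref{covering}, outside an $h^\gamma$-null set $w_s^\rho(\delta)$ decays like a power of
$\delta$, and then the series converges.
\end{proof}

\begin{remark}
For $p>2$ a riskless optimal decision can spoil the rate. Let $Z$ be uniform on
$\Theta=[0,1]$. Put $R(\theta):=\theta+a(1-\theta)\theta^{1/p}$ and
$G(\theta,z):=(1+\one_{\{z<\theta\}}-R(\theta))/2$. Every $\theta$ has risk $1/2$, and
$w^\rho(\delta)=O(\delta^{1/p})$. Yet $v^\rho-\hat v_n^\rho\ge R(\min_jZ_j)/2$, which is
of order $n^{-1/p}$. This class has a finite uniform entropy integral, so the tightness
assertion in \cite[Theorem 3.5]{K1} also needs an additional hypothesis when $p>2$.
\end{remark}

\section{Error estimates under divergence risk measures}\label{divergence}

Let $\Phi:[0,\infty[\,\to[0,\infty]$ be convex and lower semicontinuous, finite on
$[0,x_0]$ for some $x_0>1$, with $\inf\Phi=0$ and $\Phi(x)/x\to\infty$. Its conjugate
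$\Phi^*(y)=\sup_{x\ge0}(xy-\Phi(x))$ is finite, convex and nondecreasing. We use the
divergence risk measure in the form of Ben-Tal and Teboulle \cite{BT},
\[
\rho(X):=\inf_{x\in\R}\E[\Phi^*(X+x)-x].
\]
As in \cite{K1}, the auxiliary variable is treated as one more decision. Assume
$0\le G\le B$, fix a subgradient $x^*$ of $\Phi$ at $1$, and set
\[
\ell(y):=\Phi^*(x^*+y)-\Phi^*(x^*),\qquad\Lambda:=\ell(B)/B,
\]
\[
\tilde G\big((\theta,u),z\big):=u+\ell\big(G(\theta,z)-u\big)
\quad\text{for }(\theta,u)\in\Theta\times[0,B],
\]
\[
\Gamma_\Phi:=3B+\sum_{k=0}^\infty2^{k/2}\sqrt{B\,w^\rho(\delta_k)} .
\]

\begin{theorem}\label{divthm}
Let (A 1) hold with $0\le G\le B$.
\begin{itemize}
\item[1)] If $\Gamma_\Phi<\infty$, then for all $n\in\N$ and $t>0$
\[
\PP\Big(|\hat v_n^\rho-v^\rho|>11\,\Gamma_\Phi
\sqrt{\frac{\Lambda\,(8(m+1)+t)}n}\Big)\le3e^{-t}.
\]
\item[2)] If in addition $G$ is lower semicontinuous in $\theta$, then
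$\sqrt n(\hat v_n^\rho-v^\rho)$ converges in distribution to the infimum of
$\GG\,\tilde G((\theta,u),\cdot)$ over the minimizers of $P\tilde G((\theta,u),\cdot)$.
\item[3)] Under (TS) with $\xi\equiv B$, the quantity $\Gamma_\Phi$ associated with $G_s$
is finite outside a set which is $\varphi_r$-null for all $r>1$. With $\eta$ and $D$ as
in Theorem \ref{generic}, it is at most $8B\,\Psi(D,\beta)$ outside a set of Lebesgue
measure at most $\eta$.
\end{itemize}
\end{theorem}

The proof is given in Subsection \ref{proofdiv}.

\begin{example}
For the Average Value at Risk with tail probability $\tau\in\,]0,1[$ we have
$\Phi^*(y)=y^+/\tau$, $x^*=0$ and $\Lambda=1/\tau$. Outside a set of shifts of measure
at most $\eta$, the error is therefore of order
$B\,\Psi(D,\beta)\sqrt{m/(\tau n)}$, whatever the second stage is.
\end{example}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

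We first construct nested partitions $\cA_k$ of $\Theta$ into nonvoid Borel sets of
diameter at most $\delta_k$, called \emph{cells}. Let $\cA_0=\{\Theta\}$. In a cell of
$\cA_k$ choose a maximal set of points with mutual distances greater than
$\delta_{k+1}/2$. By comparison of volumes it has at most
$(1+4\delta_k/\delta_{k+1})^m\le41^{m2^k}$ elements. The closed balls of radius
$\delta_{k+1}/2$ around these points cover the cell, and we split the cell accordingly.
This defines $\cA_{k+1}$, with
\begin{equation}\label{count}
|\cA_{k+1}|\le41^{m(2^{k+1}-1)} .
\end{equation}
For a nonvoid Borel set $A\subseteq\Theta$ let $g_A:=\inf_{\theta\in A}G(\theta,\cdot)$.
If $\theta\in A\in\cA_k$, then $G^{\delta_k}(\theta,\cdot)\le g_A\le G(\theta,\cdot)$.
Hence
\begin{equation}\label{cellmean}
Pg_A\ge v-w(\delta_k)\qquad\text{for }A\in\cA_k .
\end{equation}

The increments of $g_A$ along a decreasing chain of cells are nonnegative. We can
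therefore use Maurer's inequality \cite{Maurer}, which needs no truncation: for
$0\le h\in L^2(P)$ and $t>0$
\begin{equation}\label{maurer}
\PP\big((P-P_n)h>\|h\|_2\sqrt{2t/n}\big)\le e^{-t}.
\end{equation}
It follows from Chernoff's bound, since $e^{-y}\le1-y+y^2/2$ for $y\ge0$ implies
$Pe^{c(Ph-h)}\le\exp(c^2\|h\|_2^2/2)$ for $c>0$.

\begin{lemma}\label{union}
For $k\ge0$ let $\mathcal H_k$ be a set of at most $41^{m(2^{k+1}-1)}$ nonnegative
functions in $L^2(P)$. Let $t>0$ and $\lambda:=\sqrt{2(8m+t)/n}$. With probability at
least $1-e^{-t}$,
\[
(P-P_n)h\le\lambda\,2^{k/2}\|h\|_2\qquad\text{for all }k\ge0,\ h\in\mathcal H_k .
\]
\end{lemma}

\begin{proof}
Apply \eqref{maurer} with $2^k(8m+t)$ in place of $t$. Since $41^2\le e^{7.5}$, the
probabilities of failure add up to at most
$e^{-t}\,41^{-1}\sum_ke^{-2^k/2}\le e^{-t}$.
\end{proof}

The chain has to be stopped before the fluctuations of suboptimal decisions exceed
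their excess cost. The next lemma provides the level. In the applications $x$ is the
excess cost.

\begin{lemma}\label{stop}
Let $\kappa:[0,\infty[\,\to[0,\infty[$ be any concave nondecreasing function which is
positive on $]0,\infty[$. Let $(w_k)_{k\ge l}$ be nonnegative and nonincreasing, with
$\Gamma_l:=\sum_{k\ge l}2^{k/2}\kappa(w_k)<\infty$, and let $\lambda>0$. Then there is
$K\ge l$ such that $w_K\le7\lambda\Gamma_l$ and
\[
x-\lambda\sum_{k=l}^{K-1}2^{k/2}\kappa(w_k+x)\ge\frac{x^+}2-7\lambda\Gamma_l
\qquad\text{for all }x\ge-w_K .
\]
\end{lemma}

\begin{proof}
Let $K$ be the least $k\ge l$ with $w_k\le7\lambda2^{k/2}\kappa(w_k)$. It exists,
because either $w_l=0$ or $\kappa(w_k)\ge w_k\kappa(w_l)/w_l$ by concavity. For
$-w_K\le x\le0$ the left-hand side is at least
\[
-w_K-\lambda\sum_{k=l}^{K-1}2^{k/2}\kappa(w_k)\ge-7\lambda\Gamma_l .
\]
Let $x>0$. We may assume $K>l$. By minimality of $K$ we have $w_{K-1}>0$, and concavity
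gives for $l\le k<K$
\[
\kappa(w_k+x)-\kappa(w_k)\le x\,\frac{\kappa(w_{K-1})}{w_{K-1}}
\le\frac{x}{7\lambda\,2^{(K-1)/2}} .
\]
Since $\sum_{k<K}2^{k/2}\le3.5\cdot2^{(K-1)/2}$, the left-hand side is at least
$x/2-\lambda\Gamma_l$.
\end{proof}

In this subsection and the next let $w_k:=w(\delta_k)$, and let $\Gamma_l$ be the tail
of the series \eqref{Gamma} starting at $k=l$.

\begin{proposition}\label{key}
Under the assumptions of Theorem \ref{main} let $n\in\N$, $t>0$ and $l\ge0$. With
probability at least $1-e^{-t}$, for all $A\in\cA_l$ and $\theta\in A$,
\[
P_nG(\theta,\cdot)-v\ge(P_n-P)g_A+\tfrac12(Pg_A-v)^+-10\,\Gamma_l\sqrt{(8m+t)/n}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal H_k$ consist of the functions $g_{A'}-g_A$ with $A'\in\cA_{k+1}$ and
$A'\subseteq A\in\cA_k$. By \eqref{count} we may work on the event of Lemma
\ref{union}. Take $K$ from Lemma \ref{stop}. Given $\theta$, let $A_k$ be the cell of
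$\cA_k$ containing it, and put $g_k:=g_{A_k}$ and $x:=Pg_K-v$. By \eqref{cellmean} we
have $x\ge-w_K$, and for $k<K$
\[
0\le g_{k+1}-g_k\le\xi,\qquad P(g_{k+1}-g_k)\le Pg_K-Pg_k\le w_k+x .
\]
So $\|g_{k+1}-g_k\|_2\le\kappa(w_k+x)$ by \eqref{kappa}. Consequently
\begin{align*}
P_nG(\theta,\cdot)-v&\ge P_ng_K-v
=(P_n-P)g_l+x-\sum_{k=l}^{K-1}(P-P_n)(g_{k+1}-g_k)\\
&\ge(P_n-P)g_l+x-\lambda\sum_{k=l}^{K-1}2^{k/2}\kappa(w_k+x)\\
&\ge(P_n-P)g_l+x^+/2-7\lambda\Gamma_l .
\end{align*}
It remains to note that $x\ge Pg_l-v$ and $7\sqrt2\le10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $V:=\big(v+(P_n-P)g_\Theta-\hat v_n\big)^+$. Proposition \ref{key} with $l=0$ gives
\[
\PP\big(V>10\,\Gamma\sqrt{(8m+t)/n}\big)\le e^{-t}\qquad(t>0).
\]
Together with \eqref{maurer} for $h=g_\Theta$ this proves the first inequality.
Integration yields $\E[V^2]\le100\,\Gamma^2(8m+1)/n$, so
$\E[V]\le30\,\Gamma\sqrt{m/n}$. Since $\E[\hat v_n]\le v$ and $(P_n-P)g_\Theta$ is
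centered,
\[
\E[|\hat v_n-v|]\le2\,\E[(v-\hat v_n)^+]\le2\,\E[V]+\E[|(P_n-P)g_\Theta|].
\]
The last term is at most $\|\xi\|_2/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem \ref{clt}}\label{proofclt}

By Fatou's lemma the objective is lower semicontinuous, so $S\ne\emptyset$. Call a
cell $A$ \emph{good} if $Pg_A\le v$. A cell containing a good cell or a point of $S$ is
good. A \emph{branch} is a decreasing sequence of good cells $A_k\in\cA_k$, $k\ge0$.

The cells of a branch shrink to a point $\theta\in\Theta$. Lower semicontinuity gives
$G(\theta,\cdot)\le\lim_kg_{A_k}$, and this limit has mean at most $v$. Hence
$\theta\in S$, and $g_{A_k}\to G(\theta,\cdot)$ almost surely and in $L^2(P)$.
Conversely, every $\theta\in S$ is the limit of the branch formed by its cells.

If $A'\in\cA_{k+1}$ is good and $A'\subseteq A\in\cA_k$, then
$\|g_{A'}-g_A\|_2\le\kappa(w_k)$ by \eqref{cellmean} and \eqref{kappa}. Let $D_k$ be the
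maximum of $|\GG g_{A'}-\GG g_A|$ over these pairs, and let $R_l:=\sum_{k\ge l}D_k$. The
usual bound for Gaussian maxima and \eqref{count} give
\[
\E[R_l]\le\sum_{k\ge l}\kappa(w_k)\sqrt{2\ln(2|\cA_{k+1}|)}\le4\sqrt m\;\Gamma_l .
\]
So almost surely $R_0<\infty$ and $R_l\downarrow0$. For each branch with limit $\theta$
\begin{equation}\label{branch}
|\GG\,G(\theta,\cdot)-\GG g_{A_l}|\le R_l\qquad\text{almost surely}.
\end{equation}

For every cell lying on a branch, select one such branch. Let $S_0$ be a countable
dense subset of $S$ containing the limits of the selected branches. Put
\[
M:=\inf_{\theta\in S_0}\GG\,G(\theta,\cdot),\qquad
M_k:=\min\{\GG g_A\mid A\in\cA_k\text{ good}\}.
\]
By \eqref{branch} with $l=0$, the variable $M$ is finite. Fix $l$. By K\H{o}nig's lemma
a cell of $\cA_l$ which contains good cells of all higher levels lies on a branch. So
for large $k$ every good cell of $\cA_k$ is contained in a cell of $\cA_l$ lying on a
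branch, and \eqref{branch} gives $M_k\ge M-2R_l$. Therefore $\liminf_kM_k\ge M$ almost
surely.

Write $\GG_n:=\sqrt n(P_n-P)$ and $W_n:=\sqrt n(\hat v_n-v)$, and let $y\in\R$. For
finite $F\subseteq S_0$ we have $W_n\le\min_{\theta\in F}\GG_nG(\theta,\cdot)$. Applying
the multivariate central limit theorem and letting $F\uparrow S_0$, we get
\[
\liminf_n\PP(W_n<y)\ge\PP(M<y).
\]
On the other hand, by Proposition \ref{key}, with probability at least $1-e^{-t}$
\[
W_n\ge\min_{A\in\cA_k}\Big[\GG_ng_A+\frac{\sqrt n}2(Pg_A-v)^+\Big]
-10\,\Gamma_k\sqrt{8m+t}.
\]
For fixed $k$ the minimum converges in distribution to $M_k$. Hence
\[
\limsup_n\PP(W_n\le y)\le\PP\big(M_k\le y+10\,\Gamma_k\sqrt{8m+t}\big)+e^{-t}.
\]
Let first $k\to\infty$, using Fatou's lemma, and then $t\to\infty$. This gives
$\limsup_n\PP(W_n\le y)\le\PP(M\le y)$ and completes the proof. \qed

\subsection{Proofs of Theorems \ref{lower} and \ref{exceptional}}\label{prooflower}

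Both constructions let different scenarios test different digits of $\theta$. They are
modelled on the class of all subsets of a countable set \cite{DD}. Divergence will be
deduced from the following observation.

\begin{lemma}\label{diverge}
Let (A 1), (A 2) hold. If $\E[\max_{\theta\in F}\GG\,G(\theta,\cdot)]$ is unbounded as $F$
ranges over the finite subsets of $S$, then $\sqrt n(v-\hat v_n)\to\infty$ in
probability.
\end{lemma}

\begin{proof}
We have $\sqrt n(v-\hat v_n)\ge\max_{\theta\in F}\sqrt n(P-P_n)G(\theta,\cdot)$. The
right-hand side converges in distribution to $\max_{\theta\in F}\GG\,G(\theta,\cdot)$.
The variance of a maximum of centered jointly Gaussian variables is at most their
largest variance \cite[Theorem 5.8]{BLM}, here at most $\|\xi\|_2^2$. Now apply
Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The feasible set.} Let $N_k:=2^{m2^k}$. In the ball of radius $0.4\,\delta_k$
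around the origin, a maximal set with mutual distances greater than $2\delta_{k+1}$ has
at least $(0.2\cdot10^{2^k})^m\ge N_k$ elements, by comparison of volumes. Choose
$N_k$ of them, $x_{k,1},\dots,x_{k,N_k}$, and let $\Theta$ consist of all sums
$\theta=\sum_{k\ge0}x_{k,i_k}$. We have $\sum_{j\ge k}0.8\,\delta_j\le\delta_k$. So
$\Theta$ is compact with diameter at most $\Delta$, and two sums whose indices first
differ at level $j$ have distance greater than $\delta_{j+1}$. Thus the indices
$i_k(\theta)$ are well defined and locally constant, and
\begin{equation}\label{digits}
\|\theta-\vartheta\|\le\delta_k\quad\text{implies}\quad
i_j(\theta)=i_j(\vartheta)\text{ for all }j<k .
\end{equation}

\emph{The goal function.} Let $\mathcal P$ be the set of distributions on $]0,1[^2$
with uniform first marginal, and let $P_0$ be the uniform distribution. Let $\xi^*$ be a
nonincreasing function on $]0,1[$ with distribution $\nu$, and put
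$\xi(z):=\xi^*(z_1)$. Let $u_k$ be the least number with
$\int_0^{u_k}\xi^*=w_k\wedge\int_0^1\xi^*$. Then $u_k>0$ and $u_k\downarrow0$. The
functions
\[
\xi_k(z):=\xi(z)\,\one_{\{u_{k+1}<z_1\le u_k\}}
\]
are bounded and have disjoint supports. Put $\sigma_k:=\|\xi_k\|_2$. By the
Neyman--Pearson lemma the supremum defining $\kappa(w_k)$ is attained at
$h=\xi\one_{\{z_1\le u_k\}}$. So $\kappa(w_k)^2=\sum_{j\ge k}\sigma_j^2$, and
\begin{equation}\label{sigmas}
\Gamma^*\le\sum_k2^{k/2}\sum_{j\ge k}\sigma_j\le3.5\sum_j2^{j/2}\sigma_j .
\end{equation}
Let $U_i(z)\in\{-1,1\}$ be the $i$-th Rademacher function of $z_2$, and define
\[
G(\theta,z):=\frac12\sum_{k\ge0}\xi_k(z)\big(1-U_{i_k(\theta)}(z)\big).
\]
Outside the square let $G$ and $\xi$ vanish. Then $0\le G\le\xi$, and $G$ is continuous
in $\theta$. By \eqref{digits}, $G^{\delta_k}\ge G-\sum_{j\ge k}\xi_j$. This proves 1).

\emph{Statement 3).} Under $P_0$ all decisions are optimal, and the functions
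$\xi_kU_i$ are centered and orthogonal. Let $F$ consist of the $\theta$ with
$i_k(\theta)=1$ for $k>K$. With independent standard normal variables $\zeta_i$ and a
universal $c>0$,
\[
\E\big[\max_{\theta\in F}\GG\,G(\theta,\cdot)\big]
=\frac12\sum_{k\le K}\sigma_k\,\E\big[\max_{i\le N_k}\zeta_i\big]
\ge c\sum_{k\le K}\sigma_k\sqrt{\ln N_k}.
\]
Now 3) follows from \eqref{sigmas} and Lemma \ref{diverge}.

\emph{Statement 2).} We test $P_0$ against a mixture (cf.\ \cite[Chapter 2]{Tsy}). Fix
$K$. Put $\varepsilon_k:=\sigma_k^{-1}\sqrt{\ln(N_k)/(2n)}$ if $\sigma_k>0$, and
$\varepsilon_k:=0$ otherwise. For $\mathbf i=(i_0,\dots,i_K)$ with $i_k\le N_k$ and large
$n$, the function $1+\sum_{k\le K}\varepsilon_k\xi_kU_{i_k}$ is the $P_0$-density of some
$P_{\mathbf i}\in\mathcal P$. Evaluation at a point with these indices gives
\[
v(P_{\mathbf i})\le v(P_0)-d_n,\qquad
d_n:=\frac12\sum_{k\le K}\varepsilon_k\sigma_k^2
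=\sqrt{\frac{m\ln2}{8n}}\sum_{k\le K}2^{k/2}\sigma_k .
\]
Let $\bar P$ be the average of the product measures $P_{\mathbf i}^n$. The second moment
of its density with respect to $P_0^n$ is the average over $\mathbf i,\mathbf i'$ of
\[
\Big(1+\sum_{k\le K}\varepsilon_k^2\sigma_k^2\one_{\{i_k=i_k'\}}\Big)^n
\le\prod_{k\le K:\ i_k=i_k'}N_k^{1/2}.
\]
It is therefore at most $\prod_k(1+N_k^{-1/2})=(1-2^{-m/2})^{-1}\le4$. For the event
$C:=\{T_n\le v(P_0)-d_n/2\}$ the Cauchy--Schwarz inequality gives
$\bar P(C)\le2\sqrt{P_0^n(C)}$. So either $P_0^n(C)\ge1/6$, or the complement of $C$ has
probability at least $1/6$ under some $P_{\mathbf i}^n$. In both cases the maximal
expected error is at least $d_n/12$. Let $n\to\infty$ and then $K\to\infty$. The claim
follows from \eqref{sigmas} and $\sqrt{\ln(2)/8}\,/42\ge1/150$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exceptional}]
We may assume $E_0\ne\emptyset$. Concatenate covers of $E_0$ whose $\varphi_1$-sums are
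summable, and enlarge each length to the next larger power of $1/3$. This gives
intervals $I_j=[a_j,a_j+3^{-b_j}[$ with $a_j\ge0$, $b_j\in\N$ and $\sum_j1/b_j<\infty$,
such that every point of $E_0$ lies in infinitely many $I_j$. Because the series
converges, there is a probability vector $(p_j)$ with $p_jb_j\to\infty$.

Let $\Theta$ be the Cantor set of the points $\theta=\sum_l2\theta_l3^{-l}$ with
$\theta_l\in\{0,1\}$. If $\theta_l\ne\vartheta_l$, then $|\theta-\vartheta|\ge3^{-l}$. Let
$Z$ take the value $z=(j,l,i)$ with probability $p_j/(2b_j)$, where $j\in\N$,
$1\le l\le b_j$ and $i\in\{0,1\}$. Put
\[
f(\theta,y,z):=y,\qquad
\psi(\theta,y,z):=(1-y)\big(a_j+3^{-b_j}\one_{\{\theta_l\ne i\}}\big),
\]
and let $\psi$ vanish for all other $z\in\R^3$. Then (TS) holds as claimed. If
$s\notin I_j$, then $G_s(\theta,(j,l,i))$ does not depend on $\theta$. If $s\in I_j$, it
equals
\[
\one_{\{\theta_l\ne i\}}=\tfrac12+(2\theta_l-1)(\tfrac12-i).
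\]
So $G_s(\theta,\cdot)=h_0+\sum_l(2\theta_l-1)h_l$, where the $h_l$, $l\ge1$, are centered
and have disjoint supports. In particular every $\theta$ is optimal. If $s\in I_j$, then
$\|h_l\|_2^2\ge p_j/(4b_j)$ for $l\le b_j$. Let $F$ consist of the $\theta$ with
$\theta_l=0$ for $l>b_j$. Then
\[
\E\big[\max_{\theta\in F}\GG\,G_s(\theta,\cdot)\big]
=\sum_{l=1}^{b_j}\E[|\GG h_l|]\ge\sqrt{p_jb_j/(2\pi)} .
\]
For $s\in E_0$ these numbers are unbounded, and Lemma \ref{diverge} applies.
\end{proof}

\subsection{Proofs of the results from Section \ref{semi}}\label{proofsemi}

\begin{proof}[Proof of Lemma \ref{monotone}]
Put $H(u,X):=u+\|(X-u)^+\|_p$, so that $\rho(X)=(1-a)\E[X]+aH(\E[X],X)$. Let
$\E[X]\le u<u'\le1$. We have $(X-u)^+\le(X-u')^++(u'-u)\one_{\{X>u\}}$. Minkowski's
inequality, concavity of the $p$-th root and Markov's inequality give in turn
\[
\frac{H(u',X)-H(u,X)}{u'-u}\ge1-\PP(X>u)^{1/p}\ge\frac{\PP(X\le u)}p
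\ge\frac{u-\E[X]}p .
\]
Passing to the limit in Riemann sums, we obtain
$H(\E[X'],X)-H(\E[X],X)\ge\E[X'-X]^2/(2p)$. Since $H(\E[X'],X')\ge H(\E[X'],X)$, the
first claim follows. The second one follows from it because $\E[X'-X]\le1$.
\end{proof}

Here and in the next subsection we use Bernstein's inequality
\cite[Theorem 2.10]{BLM}: if $0\le h\le b$, then with probability at least $1-e^{-t}$
\begin{equation}\label{bernstein}
(P_n-P)h\le\sqrt{2bt\,Ph/n}+bt/(3n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{semithm}]
For a function $g$ on $\R^d$ let $\rho(g)$ and $\rho_n(g)$ be its risk under $P$ and
$P_n$. Let $\|\cdot\|_{n,p}$ be the norm in $L^p(P_n)$. Distinguishing the signs of
$(P_n-P)g$, and using Minkowski's inequality and $a\le1$, we find
\begin{equation}\label{centering}
-\big((P-P_n)g\big)^+\le\rho_n(g)-Pg-a\|(g-Pg)^+\|_{n,p}\le\big((P_n-P)g\big)^+ .
\end{equation}

\emph{Step 1: nondegeneracy in case 2).} There is $\eta\in\,]0,1]$ such that every nonvoid
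Borel set $A\subseteq\Theta$ of diameter at most $\eta\Delta$ satisfies
\begin{equation}\label{nondeg}
\|(g_A-Pg_A)^+\|_p\ge2\eta\qquad\text{or}\qquad\rho(g_A)\ge v^\rho+2\eta .
\end{equation}
Otherwise there are sets $A_i$ with diameters tending to zero,
$\|g_{A_i}-Pg_{A_i}\|_1\to0$ and $\limsup_iPg_{A_i}\le v^\rho$. Along a subsequence the
$A_i$ shrink to some $\theta\in\Theta$, and $g_{A_i}$ converges almost surely to a
constant not exceeding $v^\rho$. Lower semicontinuity gives $G(\theta,Z)\le v^\rho$
almost surely. As $\rho(G(\theta,Z))\ge v^\rho$, Lemma \ref{monotone} forces
$G(\theta,Z)=v^\rho$ almost surely, which was excluded.

\emph{Step 2: the chains.} Put $c:=4$ in case 1) and $c:=1+2p\,\eta^{1-p}$ in case 2). Let
\[
\varepsilon_k:=\delta_k/\Delta,\qquad w_k:=w^\rho(\delta_k)+\varepsilon_k,\qquad
\lambda:=\sqrt{2(8(m+1)+t)/n}.
\]
Take $K$ from Lemma \ref{stop} with $l=0$ and the concave function $c\chi^\alpha$ in
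place of $\kappa$. Then $\varepsilon_K\le w_K\le7c\lambda\Gamma_{p,a}$.

Fix $\theta$, and let $A_k$ and $g_k$ be as in the proof of Proposition \ref{key}. Put
$x:=\rho(g_K)-v^\rho$, so that $x\ge-w^\rho(\delta_K)$. For $k\le K$ let $u_k$ be the least
element of the grid $\{\varepsilon_k,2\varepsilon_k,\dots,1\}$ with $u_k\ge Pg_K$, and put
$h_k:=(g_k-u_k)^+$. The grids are nested, so
\[
0=h_0\le h_1\le\dots\le h_K\le(g_K-Pg_K)^+\le h_K+\varepsilon_K .
\]
The function $h_{k+1}^p-h_k^p$ is determined by $A_{k+1}$ and $u_{k+1}$. Hence, as
$\theta$ varies, there are at most $|\cA_{k+1}|(1+1/\varepsilon_{k+1})$ functions of the
two forms $g_{k+1}-g_k$ and $h_{k+1}^p-h_k^p$. Lemma \ref{union} applies to them with
$m+1$ in place of $m$. We work on the intersection of its event with
$\{(P-P_n)g_\Theta\le\lambda\}$. By \eqref{maurer} this has probability at least
$1-2e^{-t}$.

\emph{Step 3: downward deviations.} Let $k<K$ and $\chi_k:=\chi(w_k+x)$. Since
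$\rho(g_k)\ge v^\rho-w^\rho(\delta_k)$, Lemma \ref{monotone} gives
$P(g_{k+1}-g_k)\le P(g_K-g_k)\le\chi_k$. Moreover
$u_k-u_{k+1}\le\varepsilon_k\le\chi(\varepsilon_k)\le\chi_k$, so
$P(h_{k+1}-h_k)\le2\chi_k$. Both increments take values in $[0,1]$, and
$1/\alpha\ge2$. Therefore
\[
\|g_{k+1}-g_k\|_2\le\chi_k^\alpha,\qquad
\|h_{k+1}-h_k\|_{1/\alpha}\le\sqrt2\,\chi_k^\alpha .
\]
With $\Sigma:=\lambda\sum_{k<K}2^{k/2}\chi_k^\alpha$ we obtain
$(P-P_n)g_K\le\lambda+\Sigma$. Put $\sigma:=\|h_K\|_p$ and $\hat\sigma:=\|h_K\|_{n,p}$.
Monotonicity of $\rho_n$ and \eqref{centering} yield
\begin{equation}\label{semilower}
\rho_n(G(\theta,\cdot))-v^\rho\ge x-\varepsilon_K-\lambda-\Sigma-(\sigma-\hat\sigma)^+ .
\end{equation}
To estimate the last term we may assume $\sigma>\hat\sigma$. Then
\[
\sigma-\hat\sigma\le\sigma^{1-p}(P-P_n)h_K^p
\le\sigma^{1-p}\lambda\sum_{k<K}2^{k/2}\,p\,\big\|h_K^{p-1}(h_{k+1}-h_k)\big\|_2 .
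\]
In case 1) we have $(p-1)/p+\alpha=1/2$. By H\"older's inequality the last norm is at
most $\sigma^{p-1}\sqrt2\,\chi_k^\alpha$, so $(\sigma-\hat\sigma)^+\le(c-1)\Sigma$.

In case 2) the norm is at most $\sqrt2\,\chi_k^\alpha$. Suppose first that
$\varepsilon_K\le\eta$. By \eqref{nondeg} either $\sigma\ge\eta$, and then
$(\sigma-\hat\sigma)^+\le(c-1)\Sigma$; or $\sigma<\eta$ and $x\ge2\eta$, and then
$(\sigma-\hat\sigma)^+\le x/2$.

In each of these situations \eqref{semilower} and Lemma \ref{stop} give
\[
\rho_n(G(\theta,\cdot))-v^\rho\ge x-c\Sigma-\frac{x^+}2-\varepsilon_K-\lambda
\ge-(14c+1)\lambda\Gamma_{p,a},
\]
where we used $\Gamma_{p,a}\ge1$. For $c=4$ we have $(14c+1)\sqrt2\le81$. If
$\varepsilon_K>\eta$ in case 2), then simply
$|\hat v_n^\rho-v^\rho|\le1\le7c\lambda\Gamma_{p,a}/\eta$.

\emph{Step 4: upward deviations.} Fix $g=G(\theta,\cdot)$. Now let $\sigma$ and
$\hat\sigma$ be the norms of $(g-Pg)^+$ in $L^p(P)$ and $L^p(P_n)$. By Hoeffding's
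inequality and \eqref{bernstein}, with probability at least $1-2e^{-t}$
\[
(P_n-P)g\le\sqrt{t/n},\qquad\hat\sigma^{p/2}\le\sigma^{p/2}+\sqrt{t/n}.
\]
In case 1) the function $y^{2/p}$ is $2$-Lipschitz on $[0,1]$, and \eqref{centering}
gives $\rho_n(g)\le\rho(g)+3\sqrt{t/n}$. In case 2) let $\rho(g)<v^\rho+2\eta$. Then
$\sigma\ge\eta$ by \eqref{nondeg} for $A=\{\theta\}$, and concavity of $y^{2/p}$ gives
$\rho_n(g)\le\rho(g)+(1+\eta^{1-p/2})\sqrt{t/n}$. Since $\hat v_n^\rho\le\rho_n(g)$, the
proof is completed by letting $\rho(g)$ tend to $v^\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{divthm}}\label{proofdiv}

By the choice of $x^*$ we have $\Phi^*(x^*)=x^*-\Phi(1)$, and $1$ is a subgradient of
$\Phi^*$ at $x^*$. So $\ell$ is convex and nondecreasing, with $\ell(0)=0$ and
$y\le\ell(y)$ for all $y$. Moreover $\ell(y)\le\Lambda y^+$ for $y\le B$. In particular
$\Lambda\ge1$ and $G\le\tilde G\le\Lambda B$. The substitution $x=x^*-u$ gives
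\[
\rho(X)+\Phi(1)=\inf_{u\in\R}\E[u+\ell(X-u)].
\]
The convex function $\ell(y)-y$ is minimal at zero. So for $0\le X\le B$, projecting $u$
onto $[0,B]$ does not increase the integrand. Thus $v^\rho+\Phi(1)$ and
$\hat v_n^\rho+\Phi(1)$ are the optimal values of the risk neutral program with goal
function $\tilde G$ and of its SAA. Both lie in $[0,B]$.

Equip $\R^{m+1}$ with the norm $\max\{\|\theta\|,\Delta|u|/B\}$. Then $\Theta\times[0,B]$
has diameter at most $\Delta$, and $\tilde G$ satisfies (A 1) and (A 2) with envelope
$\Lambda B$. With $b:=B\delta/\Delta$, monotonicity of $\ell$ gives
\[
\tilde G^\delta\big((\theta,u),z\big)
\ge(u+b)+\ell\big(G^\delta(\theta,z)-(u+b)\big)-2b .
\]
So the local value of perfect information of $\tilde G$ is at most
$w^\rho(\delta)+2B\delta/\Delta$. Since $\sum_k2^{k/2}\sqrt{2\delta_k/\Delta}\le3$, the
series \eqref{Gamma} for $\tilde G$ is at most $\sqrt\Lambda\,\Gamma_\Phi$. Statement 2)
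now follows from Theorem \ref{clt}, because $\tilde G$ inherits lower semicontinuity
from $G$.

For 1) note that the infimum of $\tilde G$ over $\Theta\times[0,B]$ equals
$g_\Theta\le B$, as the choice $u=G(\theta,z)$ shows. By Proposition \ref{key} with $l=0$
and \eqref{maurer}, with probability at least $1-2e^{-t}$
\[
v^\rho-\hat v_n^\rho\le B\sqrt{2t/n}+10\,\Gamma_\Phi\sqrt{\Lambda(8(m+1)+t)/n}.
\]
For the other direction apply \eqref{bernstein} to $\tilde G$ along a minimizing
sequence, which may be chosen with means at most $B$. If $\Lambda t\le n$, this gives
$\hat v_n^\rho-v^\rho\le2B\sqrt{\Lambda t/n}$ with probability at least $1-e^{-t}$. If
$\Lambda t>n$, the same inequality is trivial. Since $\Gamma_\Phi\ge3B$, statement 1)
follows.

Finally, $\rho$ is monotone with $\rho(X-h)=\rho(X)-h$, so the second inequality in
\eqref{shift} holds for $w_s^\rho$ and $v^\rho(\cdot)$. Apply Lemma \ref{covering} to
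$v^\rho(\cdot)+\Phi(1)$. The series $\Gamma_\Phi-3B$ is then estimated exactly as
$\Gamma(s)$ was in the proof of Theorem \ref{generic}, 2) and 3). As
$\Psi(D,\beta)\ge1$, this proves 3). \qed

\end{document}
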